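\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\be}{\bm{e}}
\newcommand{\bx}{\bm{x}}
\newcommand{\boost}{\mathfrak{b}}
\newcommand{\mc}{\mathrm{MC}}

\title{A short proof of the e-BH-CC guarantees via a change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional calibration replaces the inputs of the e-BH procedure by ``boosted e-values.'' Lee and Ren proved that these are again e-values, and that they preserve every rejection of e-BH. In full generality, both proofs follow a critical boosting factor through two boundary cases, and the first also needs an approximating sequence of factors and dominated convergence. We give a shorter proof of both guarantees, with no continuity assumption. Once the conditional null distribution is tilted by the e-BH threshold, the boosting rule is an ordinary p-value test, and e-BH is the Markov test of the same level. The two guarantees then reduce to the validity of p-values and to Markov's inequality. We also obtain a Monte-Carlo implementation that controls the false discovery rate at the nominal level for any fixed number of resamples.
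\end{abstract}

\section{Introduction}

Consider null hypotheses $H_1,\dots,H_m$, and let $\cH_0\subseteq[m]=\{1,\dots,m\}$ index the true ones. The false discovery rate (FDR) of a rejection set $\cR$ is $\EE[|\cR\cap\cH_0|/(|\cR|\vee1)]$ \citep{BH}. Evidence against a hypothesis can be reported as a \emph{p-value}, which under the null is at most $t$ with probability at most $t$. It can also be reported as an \emph{e-value}, a nonnegative statistic with null mean at most one.

The e-BH procedure of \citet{WR} takes e-values $\be=(e_1,\dots,e_m)$ and controls the FDR however they depend on each other, but it tends to leave much of its error budget unspent. \citet{LR} recover part of that budget when the null distribution of $\be$ is known given a suitable statistic. Their procedure, e-BH-CC, runs e-BH on boosted e-values $\be^\boost$. Their main result has two parts: the boosted e-values are valid, and no rejection of e-BH is lost.

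\subsection{A preview of the argument}

With a single e-value $e$ of null mean one, Markov's inequality lets us reject at level $\alpha$ when $e\ge1/\alpha$. If the null distribution of $e$ is known, we can instead reject when its upper-tail p-value is at most $\alpha$. The second test is valid, and it rejects whenever the first does.

Our observation is that e-BH-CC makes exactly this replacement for each of the $m$ hypotheses. The only complication is that the threshold $1/\alpha$ becomes a random quantity that depends on all the e-values. We absorb that threshold into the null distribution as a density. Both parts of the result then follow in a few lines, in the general form of \citet[Appendix A]{LR}, which allows discontinuities and compound e-values.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} recalls the two procedures and the existing proofs. Section~\ref{sec:main} carries out the change of measure and states the theorems. Sections~\ref{sec:single} and~\ref{sec:mc} treat two special cases, and Section~\ref{sec:discussion} concludes. The proofs are completed in Appendix~\ref{app:proofs}, and Appendix~\ref{app:related} covers further related work.

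\section{Background}
\label{sec:background}

\subsection{E-values and the e-BH procedure}
\label{sec:ebh}

Nonnegative statistics $e_1,\dots,e_m$ are e-values if $\EE[e_j]\le1$ for all $j\in\cH_0$. They are \emph{compound e-values} if $\sum_{j\in\cH_0}\EE[e_j]\le m$ \citep{IWR}.

Fix $\alpha\in(0,1)$. For $\bx\in[0,\infty]^m$, let $k^*$ be the largest $k\in[m]$ for which at least $k$ coordinates reach $m/(\alpha k)$. The e-BH rejection set is $\cR(\bx)=\{j:x_j\ge m/(\alpha k^*)\}$, or the empty set if there is no such $k$. Following \citet{BR}, call $A\subseteq[m]$ \emph{self-consistent} for $\bx$ if $x_j\ge m/(\alpha|A|)$ for all $j\in A$. Maximality of $k^*$ gives $|\cR(\bx)|=k^*$, and it gives $|A|\le k^*$ for every self-consistent $A$. Hence
\begin{equation}\label{eq:sc}
\cR(\bx)\text{ is self-consistent and contains every self-consistent set.}
\end{equation}
In particular, $\ind\{j\in\cR(\be)\}/(|\cR(\be)|\vee1)\le\alpha e_j/m$. Summing over $\cH_0$ and taking expectations shows that e-BH on compound e-values has FDR at most $\alpha$.

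\subsection{The boosted e-values}

For each $j$ we are given a random element $S_j$ and a probability kernel $P_j=P_j(\,\cdot\mid S_j)$. Whenever $H_j$ is true, $P_j$ is the conditional distribution of $\be$ given $S_j$. Write
\[
\tau_j(\bx)=\frac{m}{\alpha\,|\cR(\bx)\cup\{j\}|}\in\Big[\frac1\alpha,\frac m\alpha\Big].
\]
\citet{LR} define, for $c\in[0,\infty)$, a nondecreasing calibration function and its critical value:
\[
\phi_j(c)=\int\Big(\tau_j(\bx)\,\ind\{cx_j\ge\tau_j(\bx)\}-x_j\Big)\,P_j(d\bx),
\qquad
\hat c_j=\sup\{c:\phi_j(c)\le0\}.
\]
Their boosted e-values are
\begin{equation}\label{eq:def}
e_j^\boost=
\begin{cases}
\tau_j(\be)\,\ind\{\hat c_je_j\ge\tau_j(\be)\}&\text{if }\phi_j(\hat c_j)\le0,\\
\tau_j(\be)\,\ind\{\hat c_je_j>\tau_j(\be)\}&\text{otherwise.}
\end{cases}
\end{equation}
We use $\infty\cdot0=0$, so that, as in their paper, a zero e-value is never boosted. The two lines agree when $\hat c_j=\infty$.

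The main text of \citet{LR} assumes that $\phi_j$ is left-continuous at $\hat c_j$, so that the first line applies. Their appendix drops this assumption, and so do we. The distinction matters in their applications. If $P_j$ has finite support, as in their knockoff and conformal examples, then $\phi_j$ is a right-continuous step function, and the assumption fails whenever $\hat c_j$ is finite.

\paragraph{Previous proofs.}
To prove validity, \citet[Appendix B.2]{LR} split on the sign of $\phi_j(\hat c_j)$. The first case is immediate. In the second, they approach the critical value along $\hat c_j-1/t$ and apply dominated convergence to the conditional expectations. To compare rejection sets (their Appendix B.3), they split again, show that $\hat c_j\ge1$ in one case and $\hat c_j>1$ in the other, and check each line of \eqref{eq:def}. The later validity proof of \citet[Appendix B.3]{LPR} has the same two cases and a similar limit.

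\section{Boosting e-BH via a change of measure}
\label{sec:main}

Tilt $P_j$ by the threshold $\tau_j$, and measure the $j$th e-value in units of that threshold:
\begin{equation}\label{eq:tilt}
w_j=\int\tau_j\,dP_j,\qquad
dQ_j=\frac{\tau_j}{w_j}\,dP_j,\qquad
r_j(\bx)=\frac{x_j}{\tau_j(\bx)}.
\end{equation}
Since $\tau_j$ is positive and bounded, $Q_j$ is a probability kernel determined by $S_j$. Denote the upper tail and the (possibly infinite) mean of $r_j$ under $Q_j$ by
\begin{equation}\label{eq:tail}
G_j(t)=Q_j(r_j\ge t),\qquad
\beta_j=\int r_j\,dQ_j=\frac1{w_j}\int x_j\,P_j(d\bx).
\end{equation}
Markov's inequality gives
\begin{equation}\label{eq:markov}
G_j(1)\le\beta_j.
\end{equation}

Let $p_j=G_j(r_j(\be))$ be the upper-tail p-value of $r_j$ computed under $Q_j$. Then
\begin{equation}\label{eq:key}
\boxed{\;e_j^\boost=\tau_j(\be)\,\ind\{e_j>0,\ p_j\le\beta_j\}.\;}
\end{equation}
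Indeed, both sides vanish if $e_j=0$. For positive finite\footnote{If $e_j=\infty$, both sides of \eqref{eq:key} equal $\tau_j(\be)$, since \eqref{eq:markov} gives $p_j\le\beta_j$ and $\hat c_j\ge1$.} $e_j$, the indicator in \eqref{eq:def} says that $1/r_j(\be)$ lies in the interval $\{c:\phi_j(c)\le0\}$; the two lines only record whether this interval is $[0,\hat c_j]$ or $[0,\hat c_j)$. By \eqref{eq:tilt} and \eqref{eq:tail}, $\phi_j(c)=w_j\big(G_j(1/c)-\beta_j\big)$ for $c>0$, so this condition is $p_j\le\beta_j$.

The calibration function and its critical value play no further role. The following statements contain Theorems 1 and 2 of \citet{LR}.

\begin{theorem}\label{thm:valid}
For every $j\in\cH_0$, $\EE[e_j^\boost\mid S_j]\le\EE[e_j\mid S_j]$ almost surely. Hence boosting maps e-values to e-values and compound e-values to compound e-values. In either case, e-BH applied to $\be^\boost$ at any level controls the FDR at that level.
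\end{theorem}

The reason is that $\{p_j\le\beta_j\}$ has $Q_j$-probability at most $\beta_j$, and undoing the tilt turns this into the stated inequality. See Appendix~\ref{app:valid}.

\begin{theorem}\label{thm:power}
For every realization of the data, with e-BH run at level $\alpha$,
\[
\cR(\be)\subseteq\cR(\be^\boost)=\{j:e_j>0,\ p_j\le\beta_j\}.
\]
\end{theorem}

Here the reason is that an e-BH rejection has $r_j(\be)\ge1$, so it passes the p-value test by \eqref{eq:markov}. See Appendix~\ref{app:power}.

\begin{remark}[What is saved]
Neither proof has a case distinction. We never approximate the random factor $\hat c_j$, pass a limit through a conditional expectation, or decide whether $\hat c_j$ exceeds $1$ strictly. The value $\hat c_j=\infty$ needs no separate treatment. Countable additivity enters in one line, the usual proof that a p-value is valid. The saving concerns the general theorem: under left-continuity, the validity proof of \citet{LR} is already a single identity.
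\end{remark}

\section{Example: a single hypothesis}
\label{sec:single}

Let $m=1$ and let $S_1$ be constant. Then $\tau_1=1/\alpha$ and $Q_1=P_1$. Take any real statistic $X$ with a known null distribution, and set $e_1=g(X)/\EE_{H_1}[g(X)]$, where $g$ is positive, bounded and strictly increasing. Then $\beta_1=\alpha$, and $p_1$ is the usual upper-tail p-value of $X$. Formula \eqref{eq:key} becomes
\[
e_1^\boost=\ind\{p_1\le\alpha\}/\alpha,
\]
and Theorem~\ref{thm:valid} reads $\PP_{H_1}(p_1\le\alpha)\le\alpha$. Thus any proof of Theorem~\ref{thm:valid} establishes in particular the validity of p-values for arbitrary distributions. The change of measure shows that nothing beyond this special case is needed.

\section{Example: finitely many resamples}
\label{sec:mc}

When $P_j$ is available only through sampling, \citet[Proposition 2]{LR} estimate the sign of $\phi_j$ with a confidence interval. This gives FDR at most $\alpha+\alpha_0$, where $\alpha_0$ is a budget for simulation error. Formula \eqref{eq:key} suggests using instead the classical device for Monte-Carlo p-values, which counts the observation as one of the resamples \citep{Barnard,Harrison}.

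Fix $K\ge0$. For each $j$, put $\be^{(0)}=\be$ and, given the data, draw $\be^{(1)},\dots,\be^{(K)}$ independently from $P_j$. We suppress the dependence of these draws on $j$. Define
\begin{equation}\label{eq:mc}
e_j^{\mc}=\tau_j(\be)\,\ind\bigg\{e_j>0,\ \
\sum_{k=0}^K\tau_j(\be^{(k)})\,\ind\{r_j(\be^{(k)})\ge r_j(\be)\}\le\sum_{k=0}^Ke_j^{(k)}\bigg\}.
\end{equation}

\begin{proposition}\label{prop:mc}
For every fixed $K$, we have $\cR(\be)\subseteq\cR(\be^{\mc})$, and $\EE[e_j^{\mc}]\le\EE[e_j]$ for all $j\in\cH_0$. In particular, if $\be$ consists of compound e-values, then $\cR(\be^{\mc})$ has FDR at most $\alpha$.
\end{proposition}

This is the case of Theorems~\ref{thm:valid} and~\ref{thm:power} in which one conditions on the pooled sample; see Appendix~\ref{app:mc}.

\section{Discussion}
\label{sec:discussion}

The e-BH-CC procedure compares one p-value per hypothesis with a level $\beta_j$. Both are computed under the conditional null distribution reweighted by $1/|\cR\cup\{j\}|$, and this weight carries all the interaction between hypotheses. Note that $p_j$ is a p-value under $Q_j$, and need not be one under $P_j$.

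The proof of Theorem~\ref{thm:valid} uses the form of $r_j$ only through the identity $w_j\beta_j=\int x_j\,dP_j$. If this identity is taken to define $\beta_j$, the right side of \eqref{eq:key} remains valid with any other ranking statistic in place of $r_j$.

Proposition~\ref{prop:mc} requires $K$ to be fixed in advance, whereas the confidence sequences of \citet[Appendix D.1]{LR} permit adaptive stopping. We have not compared the power or cost of the two implementations.

\appendix

\section{Technical proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}
\label{app:valid}

Fix $j\in\cH_0$ and the value of $S_j$. The set $J=\{t\in[0,\infty]:G_j(t)\le\beta_j\}$ is upward closed and contains $1$. It is therefore an increasing union of intervals $[t_n,\infty]$ with $t_n\in J$, so $Q_j(r_j\in J)=\sup_nG_j(t_n)\le\beta_j$. By \eqref{eq:key}, \eqref{eq:tilt} and \eqref{eq:tail},
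\[
\EE[e_j^\boost\mid S_j]
\le\int\tau_j\,\ind\{r_j\in J\}\,dP_j
=w_j\,Q_j(r_j\in J)
\le w_j\beta_j
=\EE[e_j\mid S_j].
\]
Take expectations, and sum over $\cH_0$ in the compound case. The FDR bound then follows from Section~\ref{sec:ebh}. \qed

\subsection{Proof of Theorem~\ref{thm:power}}
\label{app:power}

Let $D=\{j:e_j>0,\ p_j\le\beta_j\}$. If $j\in\cR(\be)$, then $r_j(\be)\ge1$ by \eqref{eq:sc}, so $p_j\le G_j(1)\le\beta_j$ by \eqref{eq:markov}. Thus $\cR(\be)\subseteq D$. For each $j\in D$ we therefore have $\cR(\be)\cup\{j\}\subseteq D$, and \eqref{eq:key} gives
\[
e_j^\boost=\tau_j(\be)\ge\frac{m}{\alpha|D|}.
\]
By \eqref{eq:sc}, $D\subseteq\cR(\be^\boost)$. Equality holds because $\be^\boost$ vanishes outside $D$. \qed

\subsection{Proof of Proposition~\ref{prop:mc}}
\label{app:mc}

Let $S_j'$ be the multiset $\{\be^{(0)},\dots,\be^{(K)}\}$, and let $P_j'=(K+1)^{-1}\sum_{k=0}^K\delta_{\be^{(k)}}$. Under $H_j$, these $K+1$ vectors are i.i.d.\ given $S_j$, and hence exchangeable. So $P_j'$ is the conditional distribution of $\be$ given $S_j'$, and Section~\ref{sec:main} applies with $(S_j',P_j')$ in place of $(S_j,P_j)$. For this choice, multiplying $p_j\le\beta_j$ by $(K+1)w_j$ gives the inequality between the sums in \eqref{eq:mc}. Thus \eqref{eq:key} equals $e_j^{\mc}$, and Theorems~\ref{thm:valid} and~\ref{thm:power} give the claims. \qed

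\section{Related literature}
\label{app:related}

\paragraph{Conditional calibration.}
The technique is due to \citet{FL}, who handle a discontinuous calibration function with a sequence of thresholds and monotone convergence. They observe that a rejection can be decided by evaluating the calibration function at the observed statistic. \citet{LFL} and \citet[Section 3.2 and Appendix A]{LR} also use this observation for computation. It is the closest precursor of \eqref{eq:key}, and it is the first step of our derivation. What we add is to read the resulting rule as a p-value test under $Q_j$, and to deduce both theorems from that reading.

\citet{LFL} give a short FDR proof for calibrated knockoffs, presented for a continuously distributed test statistic. The comparison of $|\cR\cup\{j\}|$ with the size of the final rejection set in Appendix~\ref{app:power} appears in their proof. \citet[Section 3.1]{LR} note that every nonzero boosted e-value is rejected. \citet{BaiR} place e-BH-CC in a general framework called recertification. Their Proposition 2.2 takes a conditional budget inequality as its hypothesis; for e-BH-CC, that inequality is the content of Theorem~\ref{thm:valid}.

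\paragraph{Exact and weighted p-values.}
For one hypothesis, replacing the Markov threshold by a null quantile is a familiar idea. \citet{Ding} discuss it together with a version based on simulated reference e-values. \citet{Harrison} proves that importance-sampling p-values are valid once the weight of the observation is included. The left sum in \eqref{eq:mc} has the same form as his corrected p-values, with $\tau_j$ in the role of the weight.

\end{document}
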